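\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{definition}{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem*{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sr}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}

\title{The State Regret of Thompson Sampling:\\ Self-Tuned Annealing in Discounted Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret of a learning policy in a discounted Markov decision process (MDP) consists of past losses, a \emph{state regret} for the state that the policy has reached, and a \emph{residual regret} for its future decisions. Existing guarantees for Thompson sampling (TS) concern the residual regret. We determine the long-run state regret of TS in finite MDPs in which it learns the true parameter. The results cover models with two candidate parameters and, generically, models in which any number of candidates are tested by a common experiment. They allow any chain structure. Unless the optimal policy keeps collecting information, TS behaves like simulated annealing at temperature $d/\log t$, where the depth $d$ is given by a minimum-cost forest problem with Kullback--Leibler costs. It concentrates on the states where it waits longest for its next informative observation, whether or not they are valuable. We prove that the logarithmic state frequencies converge almost surely, and we give a formula for the limit. Time averages of the expected state regret converge when the log-likelihood increments are non-lattice, and can oscillate forever otherwise. The limit can have either sign and can be the same for every prior. It can also differ from the prediction of stochastic stability theory.
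\end{abstract}

\section{Introduction}

A decision-maker (DM) controls a discounted MDP whose rewards and transitions depend on an unknown parameter $\theta$. Under Thompson sampling (TS), the DM draws a parameter from the posterior in every period and applies the control that is optimal for it. Adelman, Keceli and Olivares Nadal \cite{akn} split the regret of such a policy, viewed from period $n$, into three terms. One records the losses before $n$. Another, the \emph{expected residual regret}, records the mistakes made from $n$ onward. The remaining term is the \emph{expected state regret}
\[
\Sr(n)=\E^{\mu^\theta,\theta}_{x_0}[\nu^\theta(X_n)]-\E^{\tau,\theta}_{x_0}[\nu^\theta(X_n)].
\]
It compares the optimal value $\nu^\theta$ of the state reached by the optimal policy $\mu^\theta$ with that of the state reached by the TS policy $\tau$. They prove that the residual regret vanishes when transition densities are uniformly positive and every control is informative. For the state regret they give an example, in which one early mistake leads to an absorbing state.

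In this paper we ask what happens to the state regret when mistakes can be undone. If TS learns $\theta$, where in the state space does it end up? The question has content because a discounted optimal policy can have several recurrent classes even when all states communicate. Moving to a better region may not be worth its cost, as in the poverty traps of growth theory \cite{dechert}. Rare mistakes then decide which class is occupied, and a vanishing fraction of wrong decisions determines the long-run reward.

Earlier analyses of TS exclude this situation. The average-reward results of \cite{kim} and \cite{gopalan} rest on ergodicity or recurrence conditions. Uninformative controls are allowed in \cite{gimelfarb}, provided that the optimal chain is unichain and every candidate policy collects information at a frequently visited state. In \cite{leike}, a version of TS that keeps each sample for an effective horizon has sublinear regret, under a recoverability condition and restrictions on the discounting. Resampling in every period is known to make exploration slow, since a distant experiment needs several favorable samples in a row \cite{russo}. We know of no earlier result on which recurrent class TS selects. The stochastic stability analysis of TS in \cite{dai} has a different subject, namely beliefs under misspecification.

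Our methods are closest to the theory of Markov chains with rare transitions. Forest formulas and depths come from Freidlin and Wentzell \cite{fw}; see \cite{betz} for a general multiscale treatment. Stochastic stability theory \cite{kmr,young} selects among recurrent classes by letting the noise vanish in the stationary distribution. Hajek \cite{hajek} identified the critical logarithmic schedules of simulated annealing, and occupation frequencies are known to be able to remain random at critical schedules \cite{gantert,dietz}. In those works the noise level is prescribed from outside. Under TS it is frozen until an informative control is used, and then it changes by a random factor. The schedule thus depends on the escapes that it causes, and the limit law reflects this feedback.

\subsection{Contributions}

\paragraph{We identify the cooling schedule of TS.} A finite forest problem defines \emph{terminal classes} $J$, each with a depth $d_J$, and TS is absorbed by one of them. If $d_J=0$, then TS makes finitely many mistakes. If $d_J>0$, then a wrong parameter with Kullback--Leibler cost $K_\gamma$ has posterior probability $t^{-K_\gamma/d_J+o(1)}$ (Proposition \ref{prop:schedule}). This is annealing at temperature $d_J/\log t$.

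\paragraph{We prove an ergodic theorem for TS.} Almost surely (a.s.), the state frequencies with weights $1/t$ converge to an explicit law $\Lambda_J$ (Theorem \ref{thm:as}). The support of $\Lambda_J$ is read off from the optimal forests. Its weights can depend on the distribution of the log-likelihood increments, and can differ from the stochastically stable weights (Example \ref{ex:hub}). Our assumption on the information structure holds automatically for two parameters, apart from a moment condition. Its genericity requirement cannot be dropped for three (Example \ref{ex:arcsine}).

\paragraph{We determine the long-run expected state regret.} Its geometrically weighted averages equal a constant plus functions that are periodic in the logarithm of the horizon, up to a vanishing error. The periodic terms vanish in the non-lattice case (Theorem \ref{thm:regret}). They are present in a two-state model with Bernoulli rewards (Example \ref{ex:osc}). In a deterministic three-state model, TS starts in the best state, learns $\theta$, and spends almost all of its time in a worst state, however much prior mass $\theta$ has. Exchanging two rewards makes the limiting state regret negative (Example \ref{ex:trap}).

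\subsection{Structure of the paper}

Section \ref{sec:model} gives the model, and Section \ref{sec:forests} constructs the depths and limit laws. Section \ref{sec:schedule} derives the cooling schedule. Sections \ref{sec:as} and \ref{sec:regret} prove the two main theorems. The examples are in Appendix \ref{app}.

\section{Model Setup}\label{sec:model}

Table \ref{tab} lists the main notation. Measures on the state space are row vectors, $\delta_x$ is a point mass, and $|\cdot|$ is the $\ell^1$ norm. The letter $C$ denotes constants that depend only on the model.

\begin{table}[ht]
\centering\small
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Meaning}\\
\hline
$\I$, $K_\gamma$ & Informative state-control pairs; cost of parameter $\gamma$\\
$T_k$, $D_k$ & First period and length of epoch $k$\\
$Y_k$, $Z_k$, $\varepsilon_k$ & First state, last pair and posterior odds of epoch $k$\\
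$H_\varepsilon$, $M_\varepsilon(s)$ & Exit law and discounted occupation matrix of an epoch\\
$\bar H$, $M_J(\lambda)$ & Their limits, given by optimal forests\\
$J$, $d_J=m_J\cdot K$ & A terminal class and its depth\\
$\Lambda_J$ & Limit law of the state in terminal class $J$\\
\hline
\end{tabular}
\caption{Main notation.}\label{tab}
\end{table}

\subsection{Thompson Sampling and Informative Controls}

The state space $\X$, the control space and the parameter space $\mathcal P$ are finite, with $|\mathcal P|\ge2$. Under parameter $\gamma$, a state-control pair $z$ generates a bounded reward and a next state with joint law $\rho^\gamma_z$. The discount factor is $\beta\in(0,1)$. For each $\gamma$ we fix a stationary deterministic optimal policy $\mu^\gamma$, with value function $\nu^\gamma$. The true parameter is $\theta$, and $q(y\mid z)$ is the true transition probability. The \emph{optimal chain} has kernel $Q(x,y)=q(y\mid x,\mu^\theta(x))$.

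The prior $\pi_0$ has full support. In period $t$, TS draws $\Theta_t$ from the posterior $\pi_t$, applies $U_t=\mu^{\Theta_t}(X_t)$ and observes $(R_t,X_{t+1})$. We abbreviate $\Prob^{\tau,\theta}_{x_0}$ and $\E^{\tau,\theta}_{x_0}$ to $\Prob$ and $\E$. The expected residual regret is $\mathcal R(n)=\E[\nu^\theta(X_n)-\sum_{t\ge n}\beta^{t-n}R_t]$.

A pair is \emph{recommended} if it equals $(x,\mu^\gamma(x))$ for some $\gamma$. A recommended pair $z$ is \emph{informative} if the laws $\rho^\gamma_z$, $\gamma\in\mathcal P$, are not all equal. We write $\I$ for the set of informative pairs.

\begin{assumption}\label{as:info}
There are positive numbers $\kappa(z)$, $z\in\I$, and a positive vector $K=(K_\gamma)_{\gamma\ne\theta}$ with rationally independent coordinates, such that the following holds. For all $z\in\I$ and $\gamma\ne\theta$, the log-likelihood ratio $\log(d\rho^\theta_z/d\rho^\gamma_z)$ has finite variance and mean $\kappa(z)K_\gamma$ under $\rho^\theta_z$.
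\end{assumption}

With two parameters this is only a moment condition. With more, the means are proportional if there is a single informative pair, or if all informative pairs reveal the same experiment, such as one draw of an unknown demand. Rational independence then excludes a null set of vectors $K$. We put $K_\theta=0$.

\begin{assumption}\label{as:reach}
From every state, an informative pair can be reached with positive probability through recommended pairs.
\end{assumption}

If this fails at some state, then TS started there never updates its belief. By Lemma \ref{lem:learn}, Assumption \ref{as:reach} is therefore equivalent to complete learning from every initial state. Both assumptions are in force throughout, except in Example \ref{ex:arcsine}.

\subsection{Epochs}

Let $T_0=0$, and let $T_{k+1}-1$ be the first period $t\ge T_k$ with $(X_t,U_t)\in\I$. \emph{Epoch} $k$ consists of the periods $T_k,\dots,T_{k+1}-1$. Its length is $D_k$, its first state is $Y_k$ and its last pair is $Z_k$. The vector of posterior odds $\varepsilon_k=(\pi_{T_k}(\gamma)/\pi_{T_k}(\theta))_{\gamma\ne\theta}$ is constant during the epoch. The last observation has a log-likelihood vector $\ell_k$, and $\log\varepsilon_{k+1}=\log\varepsilon_k-\ell_k$. We call $(Y_k,Z_k,\ell_k)_{k\ge0}$ the \emph{skeleton} and write $\G$ for its $\sigma$-algebra. For a vector $m$, we write $\varepsilon^m=\prod_{\gamma\neq\theta}\varepsilon_\gamma^{m_\gamma}$.

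For a belief $\pi$ with odds $\varepsilon$, define, for $x,y\in\X$ and $z\in\I$,
\[
A_\varepsilon(x,y)=\sum_{\gamma:\,(x,\mu^\gamma(x))\notin\I}\pi(\gamma)\,q(y\mid x,\mu^\gamma(x)),\qquad
B_\varepsilon(x,z)=\sum_{\gamma:\,(x,\mu^\gamma(x))=z}\pi(\gamma).
\]
By Assumption \ref{as:reach}, $A_\varepsilon$ has spectral radius below one when $\pi$ has full support, so every epoch is finite a.s. For $s>0$ put
\begin{equation}\label{eq:HM}
H_\varepsilon=(\Id-A_\varepsilon)^{-1}B_\varepsilon,\qquad
M_\varepsilon(s)=\sum_{i\ge0}s(1+s)^{-i-1}A_\varepsilon^i=s\big((1+s)\Id-A_\varepsilon\big)^{-1}.
\end{equation}
Given the past, $Z_k$ has law $H_{\varepsilon_k}(Y_k,\cdot)$. The resolvent identity reads
\begin{equation}\label{eq:res}
H_\varepsilon=s^{-1}M_\varepsilon(s)B_\varepsilon+M_\varepsilon(s)H_\varepsilon .
\end{equation}

Given $\G$, the state sequences in different epochs are independent. In epoch $k$ the state follows $A_{\varepsilon_k}$ from $Y_k$, conditioned to exit through $Z_k$. Hence the vector
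\[
\chi_k(s)\coloneqq\E\Big[\sum_{i<D_k}s(1+s)^{-i-1}\delta_{X_{T_k+i}}\,\Big|\,\G\Big]
\]
satisfies
\begin{equation}\label{eq:chik}
\chi_k(s)(y)=\frac{M_{\varepsilon_k}(s)(Y_k,y)\,H_{\varepsilon_k}(y,Z_k)}{H_{\varepsilon_k}(Y_k,Z_k)},\qquad
|\chi_k(s)|=1-\E[(1+s)^{-D_k}\mid\G].
\end{equation}

The first lemma shows that the state regret is the only possible source of linear undiscounted regret.

\begin{lemma}[Complete learning]\label{lem:learn}
Almost surely,
\begin{equation}\label{eq:direction}
-\log\varepsilon_k=N_kK+o(k)\quad\text{for some scalars }N_k\ge k\min_z\kappa(z).
\end{equation}
Consequently $\pi_t(\theta)\to1$ a.s., $\mathcal R(n)\to0$, and
\begin{equation}\label{eq:classical}
\sum_{t<T}\big(\E^{\mu^\theta,\theta}_{x_0}[R_t]-\E[R_t]\big)=(1-\beta)\sum_{n<T}\Sr(n)+o(T).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:learn}]
The vectors $\ell_k-\kappa(Z_k)K$ are martingale differences with bounded conditional variances. Their strong law gives \eqref{eq:direction} with $N_k=\sum_{j<k}\kappa(Z_j)$, and so $\pi_t(\theta)\to1$. By the Bellman equation,
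\[
\big|\E[R_t+\beta\nu^\theta(X_{t+1})-\nu^\theta(X_t)]\big|\le C\,\Prob(\Theta_t\ne\theta)\to0,
\]
and the corresponding expectation under $\mu^\theta$ is zero. Summing over $t\ge n$ with weights $\beta^{t-n}$ gives $\mathcal R(n)\to0$, as in \cite{akn}. Summing over $t<T$ without weights gives \eqref{eq:classical}.
\end{proof}

\section{Depths, Traps and Limit Laws}\label{sec:forests}

In this section we build the limiting objects. None of them depends on the prior or on the initial state.

\subsection{Optimal Forests}

Three kinds of edges leave a state $x$. There is an edge to each $y\ne x$ with $A_\varepsilon(x,y)>0$, an edge to each $z\in\I$ with $B_\varepsilon(x,z)>0$, and a \emph{stop edge}. Give them the masses $A_\varepsilon(x,y)$, $B_\varepsilon(x,z)$ and $s$. A \emph{forest} is a choice of one edge out of every state that creates no cycle, and its mass is the product of the masses of its edges. In a forest, the path from $x$ either \emph{exits through} some $z\in\I$ or \emph{stops at} some state $y$.

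We use the forest formula for absorption probabilities \cite[Chapter 6, \S3]{fw}. In our setting it makes two statements.
\begin{itemize}[itemsep=0pt]
\item $M_\varepsilon(s)(x,y)$ is the fraction of the total mass of all forests that is carried by those in which $x$ stops at $y$.
\item $H_\varepsilon(x,z)$ is the fraction of the total mass of the forests without stop edges that is carried by those in which $x$ exits through $z$.
\end{itemize}
Forests without stop edges exist by Assumption \ref{as:reach}.

For an edge other than a stop edge, let $\gamma$ be the parameter with the smallest $K_\gamma$ among those that contribute to its mass. The \emph{cost} of the edge is $K_\gamma$. Its \emph{coefficient} is $q(y\mid x,\mu^\gamma(x))$ if it leads to a state $y$, and $1$ if it leads to $\I$. For a forest $F$, let $c(F)$ be the sum of these costs, $\omega(F)$ the product of these coefficients, and $j(F)$ the number of stop edges. For $a\ge0$, we call $F$ \emph{$a$-optimal} if it minimizes $c(F)+a\,j(F)$.

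\begin{definition}
Among the cheapest forests without stop edges, let $\bar H(x,z)$ be the fraction of the total coefficient $\omega$ carried by those in which $x$ exits through $z$. The \emph{ideal skeleton} evolves like the skeleton, except that $Z_k$ is drawn from $\bar H(Y_k,\cdot)$. A \emph{terminal class} is a recurrent class of its state sequence, which has kernel $\sum_z\bar H(x,z)q(y\mid z)$.
\end{definition}

\begin{definition}
The \emph{depth} $d_J$ of a terminal class $J$ is the largest $a\ge0$ for which some state of $J$ stops in some $a$-optimal forest. If $d_J>0$, the \emph{trap} of $J$ is the set of states at which some $x\in J$ stops in some $d_J$-optimal forest.
\end{definition}

The depth is well defined. The forest made of stop edges is $0$-optimal, and no optimal forest has a stop edge when $a$ is large. Each forest is optimal on a closed, possibly empty, interval of values of $a$. The finite endpoints of this interval are $0$ or have the form $(c(F)-c(F'))/(j(F')-j(F))$. It also follows that $d_J=m_J\cdot K$ for a unique rational vector $m_J$.

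For $x\in J$, $\lambda>0$ and $z$ with $\bar H(x,z)>0$, define
\begin{equation}\label{eq:MJ}
M_J(\lambda)(x,y)=\frac{\sum_{F:\ x\text{ stops at }y}\omega(F)\lambda^{j(F)}}{\sum_F\omega(F)\lambda^{j(F)}},\qquad
\chi(x,z,\lambda)(y)=\frac{M_J(\lambda)(x,y)\,\bar H(y,z)}{\bar H(x,z)},
\end{equation}
where both sums run over $d_J$-optimal forests.

\begin{lemma}[One epoch at low temperature]\label{lem:forest}
Let $J$ be a terminal class and $x\in J$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|M_J(\lambda)(x,\cdot)|\le C\lambda$.
\item There is $\delta>0$ such that, along any sequence satisfying \eqref{eq:direction}, $H_{\varepsilon_k}=\bar H+O(e^{-\delta k})$ and
\[
\sup_{0<\lambda\le e^{\delta k}}\big|M_{\varepsilon_k}(\lambda\varepsilon_k^{m_J})(x,\cdot)-M_J(\lambda)(x,\cdot)\big|=O(e^{-\delta k}).
\]
\item $|\chi(x,z,\lambda)|$ is nondecreasing in $\lambda$ and at most $\min(1,C\lambda)$. Moreover,
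\[
\sum_z\bar H(x,z)\chi(x,z,\lambda)=M_J(\lambda)(x,\cdot).
\]
\item There are $x^*\in J$ and $z^*$ with $\bar H(x^*,z^*)>0$ and $|\chi(x^*,z^*,1)|>0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:forest}]
(a) The $d_J$-optimal forests with the fewest stop edges are also $a$-optimal for $a$ slightly above $d_J$, so $x$ stops in none of them. The numerator of $M_J$ in \eqref{eq:MJ} therefore vanishes to a higher order at $\lambda=0$ than the denominator. For $\lambda\ge1$ the bound is trivial.

(b) By \eqref{eq:direction}, $\varepsilon_k^{m}$ decays exponentially whenever $m\cdot K>0$. Choose $\delta_0>0$ smaller than all of the finitely many decay rates that arise below. Write $c(F)=n(F)\cdot K$ with $n(F)$ an integer vector. At $s=\lambda\varepsilon_k^{m_J}$, the mass of $F$ is
\[
\omega(F)\,\lambda^{j(F)}\,\varepsilon_k^{\,n(F)+j(F)m_J}\,\big(1+O(e^{-\delta_0k})\big).
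\]
By rational independence, all $d_J$-optimal forests have the same exponent vector $n(F)+j(F)m_J$. Take $\delta=\delta_0/(|\X|+1)$. For $e^{-\delta k}\le\lambda\le e^{\delta k}$, the mass of any other forest, relative to an optimal one, is $O(e^{-\delta_0k+|\X|\delta k})=O(e^{-\delta k})$. This proves the estimate in that range, and the same argument applies to $H_{\varepsilon_k}$.

Next, $|M_\varepsilon(s)(x,\cdot)|$ is nondecreasing in $s$, since it equals $1-\E[(1+s)^{-D}]$ for the length $D$ of an epoch started at $x$. Together with (a) and the estimate at $\lambda=e^{-\delta k}$, this shows that both vectors are $O(e^{-\delta k})$ for all smaller $\lambda$.

(c) Fix any sequence satisfying \eqref{eq:direction}. By (b), $\chi(x,z,\lambda)$ is the limit of the vectors \eqref{eq:chik} with $Y_k=x$, $Z_k=z$ and $s=\lambda\varepsilon_k^{m_J}$. This gives monotonicity and the bound $1$, while (a) gives the bound $C\lambda$. Passing to the limit in \eqref{eq:res} gives $\bar H(x,z)\ge\sum_yM_J(\lambda)(x,y)\bar H(y,z)$. Pairs with $\bar H(x,z)=0$ therefore contribute nothing, and the identity follows from $\sum_z\bar H(y,z)=1$.

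(d) By the definition of $d_J$, some row $M_J(1)(x^*,\cdot)$ with $x^*\in J$ is nonzero. Apply the identity in (c).
\end{proof}

\subsection{The Limit Law of a Terminal Class}

\paragraph{Zero depth.} If $d_J=0$, then $m_J=0$, and the rows of $M_J(\lambda)$ are those of \eqref{eq:HM} at $\varepsilon=0$ and $s=\lambda$. Lemma \ref{lem:forest}(a) then says that the policy $\mu^\theta$, started in $J$, uses an informative pair with probability one. Letting $\varepsilon\to0$ along \eqref{eq:direction} and then $s\to0$ in \eqref{eq:res} shows that the first such pair has law $\bar H(x,\cdot)$. Thus the ideal skeleton on $J$ is the skeleton of $\mu^\theta$, and $J$ lies in one recurrent class of the optimal chain. We define $\Lambda_J$ to be the stationary law of that class.

\paragraph{Positive depth.} If $d_J>0$, let $(Y_k,Z_k,\ell_k)_{k\in\mathbb Z}$ be the stationary ideal skeleton on $J$, which is ergodic. We write $\E_J$ for its expectation. Define a two-sided walk and its drift by
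\[
S_0=0,\qquad S_{k+1}-S_k=m_J\cdot\ell_k,\qquad v_J=\E_J[S_1]=d_J\,\E_J[\kappa(Z_0)]>0.
\]
The limit law is
\begin{equation}\label{eq:Lambda}
\Lambda_J\coloneqq\frac1{v_J}\int_0^\infty\E_J[g(\lambda)]\,\frac{d\lambda}{\lambda},\qquad
g(\lambda)\coloneqq\chi(Y_0,Z_0,\lambda)\prod_{j<0}\big(1-|\chi(Y_j,Z_j,\lambda e^{S_j})|\big).
\end{equation}
To interpret it, observe the process at an independent geometric time. The product is the probability that this time falls in no earlier epoch, and the first factor records the state seen if it falls in epoch $0$.

\begin{lemma}\label{lem:mass}
If $d_J>0$, then $\Lambda_J$ is a probability vector whose support is the trap of $J$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:mass}]
Let $f(w)$ be the product in \eqref{eq:Lambda} at $\lambda=e^w$. Since $\sum_{j<0}e^{S_j}<\infty$ a.s., Lemma \ref{lem:forest}(c) gives $f(-\infty)=1$. Since $(x^*,z^*)$ occurs at infinitely many negative indices, parts (c) and (d) give $f(+\infty)=0$. Let $\tilde f$ be the same function for the skeleton shifted by one step. Then $\tilde f$ has the law of $f$, and $|g(e^w)|=f(w)-\tilde f(w+S_1)$. Hence
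\[
\E_J\int_{-L}^L|g(e^w)|\,dw
=\E_J\int_{-L}^L\big(\tilde f(w)-\tilde f(w+S_1)\big)dw
=\E_J\Big[\int_{-L}^{-L+S_1}\tilde f-\int_L^{L+S_1}\tilde f\Big].
\]
Each of the last two integrals is at most $|S_1|$ in absolute value, so the right side tends to $\E_J[S_1]=v_J$. Thus $|\Lambda_J|=1$.

Averaging over $Z_0$ replaces the first factor of $g$ by $M_J(\lambda)(Y_0,\cdot)$. The product is a.s.\ positive for small $\lambda$, and $Y_0$ has full support in $J$. The support of $\Lambda_J$ is therefore the trap.
\end{proof}

\section{The Cooling Schedule of Thompson Sampling}\label{sec:schedule}

We now return to TS. The \emph{$n$-th hybrid} is the process that follows the skeleton in epochs $k<n$ and continues as the ideal skeleton from $Y_n$.

\begin{lemma}[Absorption]\label{lem:couple}
The skeleton can be coupled with its $n$-th hybrid so that, with probability $1-\eta_n$, the two coincide forever and $Y_n$ lies in a terminal class, where $\eta_n\to0$. In particular, $Y_k$ a.s.\ stays in one terminal class $J_\infty$ for all large $k$.
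\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:couple}]
In each epoch, draw $Z_k'\sim\bar H(Y_k,\cdot)$, maximally coupled with $Z_k$. By Lemmas \ref{lem:learn} and \ref{lem:forest}(b), the conditional probabilities of $Z_k'\ne Z_k$ are a.s.\ summable. By the conditional Borel--Cantelli lemma, there are finitely many disagreements. From epoch $n$ on, let the hybrid use $Z_k'$ and share the observations of the skeleton until the first disagreement, and let it evolve independently afterwards. The two processes coincide forever with probability tending to one. Every hybrid is a.s.\ absorbed in a terminal class, and hence so is the skeleton.
\end{proof}

Any property that holds a.s.\ for all hybrids thus holds a.s.\ for the skeleton. Fix $J$ with $d_J>0$, and define the time scale $h_k=\varepsilon_k^{-m_J}$. An additive functional of a finite irreducible chain with square-integrable increments is the sum of a linear term, a bounded term and a martingale with bounded conditional variances. Therefore, a.s.\ on $\{J_\infty=J\}$,
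\begin{equation}\label{eq:slln}
\log h_k=v_Jk+o(k^{2/3}),\qquad \#\{j<k:(Y_j,Z_j)=(x^*,z^*)\}=\alpha k+o(k^{2/3}),
\end{equation}
for some $\alpha>0$, and $-\log\varepsilon_k=k(v_J/d_J)K+o(k)$. On the same event $\bar H(Y_k,Z_k)>0$ for all large $k$, so Lemma \ref{lem:forest}(b) gives
\begin{equation}\label{eq:chiapprox}
\sup_{0<\lambda\le e^{\delta k}}\big|\chi_k(\lambda/h_k)-\chi(Y_k,Z_k,\lambda)\big|=O(e^{-\delta k}).
\end{equation}

\begin{proposition}[Cooling schedule]\label{prop:schedule}
The following statements hold a.s.\ on $\{J_\infty=J\}$. If $d_J=0$, then $\Theta_t=\theta$ for all large $t$. If $d_J>0$, then
\begin{equation}\label{eq:Tk}
\log T_k=v_Jk+O(k^{2/3})\qquad\text{and}\qquad \pi_t(\gamma)=t^{-K_\gamma/d_J+o(1)}\quad\text{for all }\gamma\ne\theta .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:schedule}]
Suppose $d_J=0$. From a state of $J$, the policy $\mu^\theta$ uses an informative pair within a bounded expected time. The conditional probability that an epoch started in $J$ contains a wrong sample is thus at most $C|\varepsilon_k|$. These probabilities are summable, which proves the first claim.

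Suppose $d_J>0$, and condition on $\G$. If $s\le1$ and $D_k>1/s$, then $(1+s)^{-D_k}\le1/2$. By \eqref{eq:chik}, \eqref{eq:chiapprox} and Lemma \ref{lem:forest}(c),
\[
\Prob(D_k>k^2h_k\mid\G)\le2\,|\chi_k(k^{-2}/h_k)|=O(k^{-2}).
\]
Hence $D_k\le k^2h_k$ eventually, and \eqref{eq:slln} gives the upper bound on $\log T_k$.

For the lower bound, there is $c_0>0$ such that every large $j$ with $(Y_j,Z_j)=(x^*,z^*)$ satisfies
\[
2c_0\le|\chi_j(1/h_j)|\le\E[\min(1,D_j/h_j)\mid\G]\le c_0+\Prob(D_j\ge c_0h_j\mid\G).
\]
By \eqref{eq:slln}, the interval $[k-k^{2/3},k)$ eventually contains at least $\alpha k^{2/3}/2$ such indices. By conditional independence and the Borel--Cantelli lemma, for all large $k$ it contains one with $D_j\ge c_0h_j$. This gives the lower bound.

Finally, a period $t$ in epoch $k$ has $\log t\sim v_Jk$ and $-\log\pi_t(\gamma)\sim kv_JK_\gamma/d_J$.
\end{proof}

\section{Almost Sure State Frequencies}\label{sec:as}

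We study the geometrically weighted occupation measure
\[
a(w)=\sum_{t\ge0}s(1+s)^{-t-1}\delta_{X_t},\qquad s=e^{-w},
\]
which describes the process at times of order $e^w$. Since $\pi_t(\theta)\to1$, the martingale strong law gives $T^{-1}\sum_{t<T}(\delta_{X_{t+1}}-\delta_{X_t}Q)\to0$ a.s. It follows that
\begin{equation}\label{eq:inv}
a(w)-a(w)Q\to0\quad\text{a.s.\ as }w\to\infty.
\end{equation}

Fix $J$ with $d_J>0$. Call $n$ \emph{late} if $Y_k\in J$ and $\bar H(Y_k,Z_k)>0$ for all $k\ge n$. For late $n$, put
\begin{equation}\label{eq:pn}
p_n(w)=\sum_{k\ge n}\chi(Y_k,Z_k,e^{-w}h_k)\prod_{n\le j<k}\big(1-|\chi(Y_j,Z_j,e^{-w}h_j)|\big).
\end{equation}
This is a.s.\ a probability vector for every $w$, because $h_k\to\infty$ and $(x^*,z^*)$ recurs. Define the window $\mathcal W(w)=\{k\ge0:|k-w/v_J|\le w^{3/4}\}$. Let $\hat a(w)$ be defined like $a(w)$, but for the finite path obtained by deleting all epochs outside $\mathcal W(w)$ and restarting time at $0$.

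\begin{lemma}[Localization]\label{lem:window}
Almost surely on $\{J_\infty=J\}$, as $w\to\infty$,
\[
a(w)-\hat a(w)\to0\qquad\text{and}\qquad\E[\hat a(w)\mid\G]-p_n(w)\to0\quad\text{for every late }n.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:window}]
Let $k_-$ and $k_+$ be the ends of the window. By \eqref{eq:Tk}, $sT_{k_-}\to0$ and $sT_{k_+}\to\infty$. Thus $|\hat a(w)|\to1$. Since $a(w)\ge(1+s)^{-T_{k_-}}\hat a(w)$ coordinatewise, the first limit follows.

By conditional independence of the epochs,
\[
\E[\hat a(w)\mid\G]=\sum_{k\in\mathcal W(w)}\chi_k(s)\prod_{k_-\le j<k}\big(1-|\chi_j(s)|\big),
\]
and the mass of this vector tends to one by bounded convergence. Inside the window, $sh_k\le e^{O(w^{3/4})}\le e^{\delta k}$ for large $w$. By \eqref{eq:chiapprox}, replacing each $\chi_k(s)$ by $\chi(Y_k,Z_k,sh_k)$ changes the sum by $o(1)$. Before the window,
\[
\sum_{n\le j<k_-}|\chi(Y_j,Z_j,sh_j)|\le Cs\sum_{j<k_-}h_j\to0
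\]
by \eqref{eq:slln}. Hence $p_n(w)\ge\E[\hat a(w)\mid\G]-o(1)$ coordinatewise. Comparing masses gives the second limit.
\end{proof}

We can now prove the ergodic theorem.

\begin{theorem}[Long-run state frequencies of TS]\label{thm:as}
For every initial state and every prior with full support,
\[
\lim_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\frac{\delta_{X_t}}{t}=\Lambda_{J_\infty}\qquad\text{a.s.}
\]
The limit is a.s.\ a stationary law of the optimal chain.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:as}]
We work on $\{J_\infty=J\}$. If $d_J=0$, then by Proposition \ref{prop:schedule} the path eventually coincides with a path of the optimal chain in the recurrent class containing $J$. The ergodic theorem for that chain proves the claim. From now on let $d_J>0$.

\emph{Step 1: averaging the skeleton.} Consider first the stationary ideal skeleton, with $h_k=h_0e^{S_k}$ and any $h_0>0$. Let $g_k$ be the function $g$ of \eqref{eq:Lambda} for the skeleton shifted by $k$ steps. The $k$-th term of $p_0(w)$ is at least $g_k(e^{-w}h_k)$, because it omits factors that lie in $[0,1]$. For every $r>0$, therefore,
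\[
\int_0^Lp_0(w)\,dw\ \ge\sum_{k\ge0:\ r\le\log h_k\le L-r}\ \int_{e^{-r}}^{e^r}g_k(\lambda)\,\frac{d\lambda}\lambda .
\]
Divide by $L$, and use $\log h_k\sim v_Jk$ and Birkhoff's theorem. Letting $r\to\infty$ afterwards gives $\liminf_L L^{-1}\int_0^Lp_0\ge\Lambda_J$ coordinatewise. The averages and $\Lambda_J$ all have mass one, by Lemma \ref{lem:mass}, so the averages converge to $\Lambda_J$.

Every state of $J$ has positive stationary probability, so the same holds for the ideal skeleton from any state of $J$. By Lemma \ref{lem:couple}, for the skeleton of TS and every late $n$,
\begin{equation}\label{eq:avgp}
\frac1L\int_0^Lp_n(w)\,dw\to\Lambda_J\quad\text{a.s.}
\end{equation}

\emph{Step 2: averaging within epochs.} If $w,w'\le L$ and $|w-w'|>2v_JL^{3/4}$, then the two windows are disjoint, so $\hat a(w)$ and $\hat a(w')$ are independent given $\G$. Each coordinate of $L^{-1}\int_0^L\hat a$ thus has conditional variance $O(L^{-1/4})$. Chebyshev's inequality and the Borel--Cantelli lemma give
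\[
\frac1L\int_0^L\big(\hat a(w)-\E[\hat a(w)\mid\G]\big)dw\to0\quad\text{a.s.}
\]
along $L=i^8$, and then along all $L$ because the integrand is bounded. With Lemma \ref{lem:window} and \eqref{eq:avgp}, we obtain $L^{-1}\int_0^La\to\Lambda_J$ a.s. By \eqref{eq:inv}, this limit is stationary for $Q$.

\emph{Step 3: harmonic weights.} For $t\ge1$, the coefficient of $\delta_{X_t}$ in $\int_0^{\log T}a(w)\,dw$ is
\[
\int_{1/T}^1(1+s)^{-t-1}ds=\frac{(1+1/T)^{-t}-2^{-t}}{t}.
\]
The absolute differences between these coefficients and $t^{-1}\mathbf 1\{t\le T\}$ have a sum that is bounded uniformly in $T$. The coefficient for $t=0$ is at most $\log2$. This completes the proof.
\end{proof}

\section{Expected State Regret}\label{sec:regret}

Theorem \ref{thm:as} already gives the logarithmic average of $\Sr(n)$. We now describe its behavior at a single time scale.

For each terminal class with $d_J>0$, fix a state $x^\circ\in J$ and start the ideal skeleton there. The values of $S_k$ at the successive visits to $x^\circ$ form a random walk with finite positive mean. We call $J$ \emph{lattice} if the steps of this walk lie in $b\mathbb Z$ for some $b>0$, and we let $b_J$ be the largest such $b$. For example, $J$ is non-lattice if the stationary law of $m_J\cdot\ell_0$ has no atoms.

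We use the following form of the renewal theorem \cite[Section 3.10]{gut}. For a random walk with finite positive mean, the overshoot at the first passage above level $c$ converges in distribution as $c\to\infty$. In the lattice case, $c$ is restricted to multiples of the span.

Let $\Psi(x,w)$ be the mean of $p_0(w)$ for the ideal skeleton started from $x\in J$ with $h_0=1$.

\begin{lemma}\label{lem:renewal}
There is a continuous function $\bar\Psi(x,\cdot)$ such that $\Psi(x,w)-\bar\Psi(x,w)\to0$ as $w\to\infty$. If $J$ is non-lattice, it is the constant $\Lambda_J$. If $J$ is lattice, it has period $b_J$ and mean $\Lambda_J$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:renewal}]
The terms of \eqref{eq:pn} are nonnegative and continuous in $w$, and their total mass is one. By Scheff\'e's lemma and bounded convergence, $\Psi(x,\cdot)$ is continuous.

Start from $x^\circ$. Let $r>0$ and $0\le c\le w-r$, and let $\sigma$ be the first $k$ with $Y_k=x^\circ$ and $S_k>c$. The strong Markov property and Lemma \ref{lem:forest}(c) give
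\begin{equation}\label{eq:restart}
\big|\Psi(x^\circ,w)-\E\,\Psi(x^\circ,w-S_\sigma)\big|\le2\,\E\min\Big(1,\ C\sum_{k<\sigma}e^{S_k-w}\Big).
\end{equation}
Split the sum into cycles between visits to $x^\circ$. A cycle that starts at height $y\le c$ contributes $e^{y-w}V$, where $V$ is independent of the earlier cycles and has a fixed law. We have $\E\log^+V<\infty$, since $\log V$ is at most the logarithm of the cycle length plus the sum of the absolute increments in the cycle. The random walk is transient, so the expected number of cycles that start in a unit interval is bounded uniformly over intervals. The right side of \eqref{eq:restart} is therefore at most
\[
C\sum_{i\ge0}\E\min(1,Ce^{-r-i}V).
\]
This bound does not depend on $w$ or $c$, and it tends to zero as $r\to\infty$.

In the non-lattice case take $c=w-r$. Then $w-S_\sigma$ equals $r$ minus the overshoot, so $\E\,\Psi(x^\circ,w-S_\sigma)$ converges as $w\to\infty$. Since $r$ is arbitrary, $\Psi(x^\circ,w)$ converges.

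In the lattice case write $w=w_0+ib_J$ with $w_0\in[0,b_J]$, take $r\in b_J\mathbb N$, and put $c=ib_J-r$. The overshoot does not depend on $w_0$. It takes values in $b_J\mathbb N$, so it converges in total variation as $i\to\infty$. Thus $\Psi(x^\circ,w_0+ib_J)$ converges uniformly in $w_0$, and the limit extends to a continuous periodic function.

For a general state $x$, let $\sigma'$ be the first visit to $x^\circ$. The analogue of \eqref{eq:restart} for $\sigma'$ has a right side that tends to zero as $w\to\infty$. We may therefore take $\bar\Psi(x,w)=\E\,\bar\Psi(x^\circ,w-S_{\sigma'})$. Finally, Step 1 in the proof of Theorem \ref{thm:as} and bounded convergence give $L^{-1}\int_0^L\Psi(x,w)\,dw\to\Lambda_J$, which identifies the mean.
\end{proof}

Let $\Lambda^*=\lim_T T^{-1}\sum_{t<T}Q^t(x_0,\cdot)$ be the long-run law of the optimal chain, and put
\begin{equation}\label{eq:Sinf}
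\Sr_\infty\coloneqq\sum_{x\in\X}\Big(\Lambda^*(x)-\sum_J\Prob(J_\infty=J)\,\Lambda_J(x)\Big)\nu^\theta(x).
\end{equation}

\begin{theorem}[Long-run expected state regret of TS]\label{thm:regret}
For every initial state and every prior with full support, the following statements hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\displaystyle\frac1{\log T}\sum_{n=1}^T\frac{\Sr(n)}{n}\to\Sr_\infty$.
\item For each lattice class $J$ of positive depth there is a continuous function $\psi_J$, with period $b_J$ and mean zero, such that
\[
\sum_{n\ge0}s(1+s)^{-n-1}\Sr(n)=\Sr_\infty+\sum_J\psi_J\big(\log(1/s)\big)+o(1)\qquad\text{as }s\downarrow0.
\]
\item Suppose that each class of positive depth is non-lattice or has its trap inside a single recurrent class of the optimal chain. Then $T^{-1}\sum_{n<T}\Sr(n)\to\Sr_\infty$, and the undiscounted regret \eqref{eq:classical} equals $(1-\beta)\Sr_\infty T+o(T)$.
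\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Each of the averages in the statement, applied to $Q^n(x_0,\cdot)$, converges to $\Lambda^*$. Part (a) then follows from Theorem \ref{thm:as} and bounded convergence.

For (b), put $\Gamma_J(w)=\E[a(w);J_\infty=J]$. If $d_J=0$, the ordinary state frequencies converge to $\Lambda_J$ on $\{J_\infty=J\}$, so $\Gamma_J(w)\to\Prob(J_\infty=J)\Lambda_J$. If $d_J>0$, define
\[
\Gamma_{J,n}(w)=\E\big[\bar\Psi(Y_n,w-\log h_n);\,Y_n\in J\big].
\]
For the $n$-th hybrid, on $\{Y_n\in J\}$, the conditional mean of $p_n(w)$ given the first $n$ epochs is $\Psi(Y_n,w-\log h_n)$. Lemmas \ref{lem:couple}, \ref{lem:window} and \ref{lem:renewal} and bounded convergence give
\[
\limsup_{w\to\infty}|\Gamma_J(w)-\Gamma_{J,n}(w)|\le2\eta_n .
\]
The functions $\Gamma_{J,n}$ are continuous and have mean $\Prob(Y_n\in J)\Lambda_J$. They are constant in the non-lattice case and have period $b_J$ otherwise. Hence $\sup_w|\Gamma_{J,n}(w)-\Gamma_{J,n'}(w)|\le2\eta_n+2\eta_{n'}$, and they converge uniformly. Their limit $\bar\Gamma_J$ has mean $\Prob(J_\infty=J)\Lambda_J$ and satisfies $\Gamma_J-\bar\Gamma_J\to0$. Integrating $\nu^\theta$ and summing over $J$ proves (b).

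For (c), every value of $\bar\Gamma_J$ is supported on the trap, by \eqref{eq:pn}. It is also a limit point of $\Gamma_J$, so it has mass $\Prob(J_\infty=J)$ and is $Q$-invariant by \eqref{eq:inv}. If the trap lies in one recurrent class, there is only one such vector, and $\psi_J=0$. Under the hypothesis of (c), the bounded sequence $\Sr(n)$ is therefore Abel summable to $\Sr_\infty$. By the Hardy--Littlewood Tauberian theorem \cite[Section XIII.5]{feller}, its Ces\`aro means have the same limit. The last claim follows from \eqref{eq:classical}.
\end{proof}

\begin{remark}
If the optimal chain has one recurrent class, then $\Sr_\infty=0$. If there is one terminal class, then the limit law of TS depends on neither the prior nor the initial state, although $\Lambda^*$ may depend on the initial state. In that case no amount of prior confidence in $\theta$, short of certainty, changes $\Sr_\infty$. There is always a single terminal class when there is a single informative pair.
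\end{remark}

\section{Concluding Remarks and Discussion}

Complete learning and vanishing residual regret do not determine the long-run performance of TS. Where the optimal policy collects no information, the posterior cools at the rate that still lets the process escape from the trap. The occupied recurrent classes are then selected by the forest problem of Section \ref{sec:forests}. Rewards enter this problem only through the candidate policies and the likelihoods. As a result, the state regret can have either sign, and it can persist when every mistake is reversible.

Our results have several limitations. They concern finite state spaces and averages of $\Sr(n)$, and we have not proved convergence of $\Sr(n)$ itself in the aperiodic non-lattice case. When there are several terminal classes, we have no closed form for the probabilities $\Prob(J_\infty=J)$ in \eqref{eq:Sinf}. Finally, models with three or more parameters that violate Assumption \ref{as:info} are not covered, and Example \ref{ex:arcsine} shows that new behavior occurs there.

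\appendix
\section*{Appendix}
\section{Examples}\label{app}

In all examples $\beta=1/2$, the initial state is $1$, and the transitions are known. Unless stated otherwise, $r_1=0.5$ and $r_2=0.4$. A \emph{coin} is a Bernoulli variable with mean $1/26$ under $\theta$ and $25/26$ under the wrong parameter $\gamma$. Its log-likelihood ratio is $\pm\log25$, and we write $K$ for the mean of this ratio under $\theta$. In each example the stated policies satisfy the Bellman equations with a unique maximizer.

\begin{example}[TS abandons the best state]\label{ex:trap}
There are three states and two controls, with the following next states and rewards.
\begin{center}
\begin{tabular}{c|ccc}
 & state $1$ & state $2$ & state $3$\\ \hline
\emph{stay} & to $1$, reward $r_1$ & to $2$, reward $r_2$ & to $2$, reward $r_2$\\
\emph{move} & to $2$, a coin & to $3$, reward $0.3$ & to $1$, a coin
\end{tabular}
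\end{center}
Under $\theta$ it is optimal to stay everywhere, with values $(2r_1,2r_2,2r_2)$. Under $\gamma$ it is optimal to move everywhere, with values close to $(1.55,1.17,1.73)$.

The only terminal class is $J=\{1,2\}$. Reaching a coin costs $K$ from state $1$ and $2K$ from state $2$. Hence $d_J=2K$ and the trap is $\{2\}$. For every prior with full support, $\pi_t(\gamma)=t^{-1/2+o(1)}$ a.s.\ and $\mathcal R(n)\to0$, while
\[
\frac1T\sum_{n<T}\Sr(n)\to2(r_1-r_2)=0.2 .
\]
This limit is the entire range of $\nu^\theta$, and the undiscounted regret is $T/10+o(T)$. Exchanging the values of $r_1$ and $r_2$ leaves both optimal policies unchanged. The limit then becomes $-0.2$, so TS earns more per period in the long run than the discount-optimal policy that knows $\theta$.
\end{example}

\begin{example}[The limit is not the stochastically stable law]\label{ex:hub}
The states are $0,1,2$. In state $i\in\{1,2\}$ both controls pay $r_i$. One control keeps the state. The other leads to state $0$ with probability $c_i$ and otherwise keeps the state, where $0<c_1<c_2\le1$. The only control in state $0$ pays a coin and leads to $1$ or $2$ with equal probability. The parameter $\theta$ recommends keeping the state, and $\gamma$ recommends trying to reach $0$.

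Here $J=\{1,2\}$, $d_J=v_J=K$, and $M_J(\lambda)(i,\cdot)=\frac{\lambda}{\lambda+c_i}\delta_i$. Let $\xi_j$, $j\le0$, be standard exponential variables, independent of each other and of the skeleton. The product in \eqref{eq:Lambda} is the conditional Laplace transform of $W=\sum_{j<0}e^{S_j}\xi_j/c_{Y_j}$ given the skeleton. Frullani's integral then gives
\[
\Lambda_J(i)=\frac1{2K}\,\E\log\Big(1+\frac{\xi_0}{c_iW}\Big),\qquad i=1,2.
\]
Since $\log(1+cx)<c\log(1+x)$ for $c>1$ and $x>0$, we obtain
\[
1<\frac{\Lambda_J(1)}{\Lambda_J(2)}<\frac{c_2}{c_1}.
\]
If the belief is frozen at any value with full support, the stationary probabilities of states $1$ and $2$ have ratio exactly $c_2/c_1$. The limit law of TS therefore differs from the limit of these stationary laws.
\end{example}

\begin{example}[The expected state regret need not converge]\label{ex:osc}
There are two states. Staying in state $i$ pays $r_i$, and moving to the other state pays a coin. The parameter $\theta$ recommends staying, $\gamma$ recommends moving, and the prior is uniform. Then $d_J=K$ and $\chi(i,z,\lambda)=\frac{\lambda}{1+\lambda}\delta_i$. The sequence $\log_{25}h_k$ is a nearest-neighbor walk that starts at $0$ and steps up with probability $25/26$. The state $Y_k$ equals $1$ exactly when this walk is at an even level.

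Take $s=e^{-w}=25^{1/2-i}$ for an integer $i\ge1$, and read \eqref{eq:pn} as a walk that stops with probability $\lambda/(1+\lambda)$ at each step, where $\lambda=sh_k$. The expected number of visits to any level is at most $13/12$. The probability of stopping before level $i$ is reached is thus at most
\[
\frac{13}{12}\Big(\frac16+\sum_{l\ge1}25^{-1/2-l}\Big)=\frac{13}{12}\cdot\frac{21}{120}<\frac15 .
\]
On reaching level $i$, the walk stops with probability $5/6$. Hence $\E[p_0(w)]$ puts mass at least $2/3$ on the state that corresponds to the parity of $i$.

Since $\Sr(n)=0.2\,\Prob(X_n=2)$, Lemma \ref{lem:window} shows that the averages in Theorem \ref{thm:regret}(b) have lower limit at most $1/15$ and upper limit at least $2/15$. Neither $\Sr(n)$ nor its Ces\`aro means converge.
\end{example}

\begin{example}[Rational independence cannot be dropped]\label{ex:arcsine}
Modify Example \ref{ex:osc} as follows. A move from state $i$ draws independent Bernoulli variables $\zeta_1,\zeta_2$ and pays $\zeta_i+\zeta_{3-i}/100$, which reveals both. Under $\theta$ both have mean $1/26$. There are two wrong parameters, and $\gamma_i$ raises the mean of $\zeta_i$ to $25/26$. Then $\gamma_i$ recommends moving in state $i$ only. All our assumptions hold, except that $K_{\gamma_1}=K_{\gamma_2}=K$.

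The sequences $L_i(k)=-\log\varepsilon_{k,\gamma_i}$ are independent random walks with the same bounded step law. Given $\G$, the length $D_k$ is geometric with success probability $\pi_{T_k}(\gamma_{Y_k})$. By the Borel--Cantelli lemma, $\log D_k=L_{Y_k}(k)+O(\log k)$ a.s., and so $\log T_k\sim Kk$.

Let $n=\lfloor(\log T)/K\rfloor$, and divide the first $n$ epochs into $N$ blocks of nearly equal size. Each block carries a fraction $1/N+o(1)$ of the total weight $\sum_{t\le T}1/t$. The weight of epoch $k\ge1$ is at most $D_k/D_{k-1}$, and the states alternate between epochs. Thus state $2$ receives vanishing weight in any block throughout which $L_1-L_2>n^{1/4}$, and the symmetric statement holds for state $1$. By Donsker's theorem, the fraction of blocks of neither kind tends to zero in probability, as $n\to\infty$ and then $N\to\infty$. Therefore
\[
\frac1{\log T}\sum_{t=1}^T\frac{\mathbf 1\{X_t=1\}}{t}-\frac1n\#\{k<n:L_1(k)>L_2(k)\}\to0\quad\text{in probability.}
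\]
The second term converges in distribution to the arcsine law. Its values at $n$ and $2n$ converge jointly to the fractions of $[0,1]$ and $[0,2]$ on which one Brownian motion is positive, and these are not a.s.\ equal. The logarithmic frequencies thus do not converge even in probability, and the conclusion of Theorem \ref{thm:as} fails.
\end{example}

\end{document}
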